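\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{T}}

\begin{document}

\title{On the Limits of Synchronization by Memoryless Coupling over Balanced Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how unstable a dynamical system may be if $N\ge3$ copies of it are to be synchronized over all balanced directed switching topologies that are jointly connected in consecutive windows of length at most $T$. The self-dynamics may be nonlinear and time-varying, and is known only through its Euclidean one-sided Lipschitz constant $\alpha$. We prove that strong linear full-state coupling achieves synchronization whenever $\alpha T<-\ln\cos(\pi/N)$. In state dimension at least two, and for dwell time at most $T/(2N-2)$, this threshold is optimal among all memoryless laws that are common to the agents and leave isolated agents uncontrolled. At or above it, every such law is defeated by some affine time-varying self-dynamics on undirected graphs, even if the law is discontinuous, depends on time, or uses absolute states. In dimension one there is no threshold: a rectified coupling tolerates any $\alpha$, even on unbalanced jointly strongly connected topologies. The sufficiency proof uses a Gaussian mean width as a Lyapunov function.
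\end{abstract}

\begin{IEEEkeywords}
Synchronization control, switching topology, one-sided Lipschitz system, fundamental limitation, submodular function.
\end{IEEEkeywords}

\section{Introduction}

Synchronization of identical systems is a contest between the self-dynamics, which may pull the agents apart, and the coupling, which draws neighbors together. On a fixed connected undirected graph, strong full-state coupling overcomes any Lipschitz self-dynamics. On a graph that is only jointly connected, disagreement between components grows while they wait for a link, whatever the gain. This paper asks how much instability can then be tolerated, and whether a better static controller would tolerate more.

For nonlinear systems, Qin, Ma, Yu, and Wang \cite{Qin} decompose the disagreement into subspaces adapted to the switching graphs. Their Theorem~4 and Corollary~1 conclude that strong coupling synchronizes Lipschitz systems, with no restriction on the Lipschitz constant. One hypothesis of these results is the uniform boundedness of certain state-dependent factors \cite[Assumption~4]{Qin}. Yang \emph{et al.} \cite{YangCAS} show that a Lipschitz condition and strong coupling alone do not suffice. A sufficient bound on the Lipschitz constant is given in \cite{YangTAC} for jointly strongly connected graphs, balanced or not. The bound obtained there decays exponentially with $N$.

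For linear systems, marginal stability is enough on undirected jointly connected graphs under the usual controllability conditions; see \cite{SuHuang} and \cite[Theorem~3]{Qin}. Wang, Zhu, and Feng \cite{WZF} admit unstable modes, up to a margin expressed through products of projections onto Laplacian kernels. Chen, Liu, and Huang \cite{CLH} have recently obtained the leader-following counterpart. For pure averaging, the worst-case contraction per window is known to be of order $N^{-2}$ \cite{NOOT}, and $\cos(\pi/N)$ appears for fixed graphs in Fiedler's bound \cite{Fiedler}. All these results concern linear coupling. To our knowledge, neither the exact margin for nonlinear agents nor a matching limitation for nonlinear laws was known.

We show that both are governed by
\begin{equation}\label{eq:const}
c=\cos\frac{\pi}{N},\qquad \vartheta_N=-\ln c=\frac{\pi^2}{2N^2}+O(N^{-4}).
\end{equation}
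Let $T$ be the window length, $\tau$ the dwell time, $n$ the state dimension, and $\alpha$ the one-sided Lipschitz constant. Nonzero edge weights are normalized to be at least one. The contributions are as follows.

\begin{enumerate}
\item On balanced topologies, linear full-state coupling with an explicit strength synchronizes every self-dynamics with $\alpha T<\vartheta_N$ (Theorem~\ref{thm:upper}). The estimate is independent of $n$ and needs no analogue of \cite[Assumption~4]{Qin}.

\item If $n\ge2$, $T\ge2(N-1)\tau$, and $\alpha T\ge\vartheta_N$, no memoryless law in the sense of Definition~\ref{def:law} synchronizes all time-varying self-dynamics with constant $\alpha$ (Theorem~\ref{thm:lower}). Linear coupling is therefore optimal.

\item If $n=1$ and $T\ge2\tau$, a rectified coupling of strength $\phi$ works on all jointly strongly connected topologies exactly when $\phi\tau>(N-1)\alpha T$ (Theorem~\ref{thm:scalar}). The restriction $n\ge2$ above is thus essential.

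\item On undirected topologies with sufficiently long windows, $\vartheta_N$ is also the exact threshold for two classes of known linear agents. These are controllable agents with linear partial-state coupling, and planar oscillatory agents with Lipschitz, directionally differentiable relative-state coupling (Theorems~\ref{thm:linear} and~\ref{thm:planar}).
\end{enumerate}

The difficulty in the first result is that the self-dynamics deforms the configuration between the contacts of a window. We need a Lyapunov function that records which cuts are still to be crossed and is monotone in all pairwise distances. Ours combines three known ideas: the concave profiles of Lov\'asz and Simonovits \cite{LS}, the Lov\'asz extension \cite{Lovasz}, and Gaussian comparison of Slepian--Sudakov--Fernique type \cite{Kahane,Gordon}. The observation that joins them is that every set function between $cS$ and $S$, where $S(U)=\sin(\pi|U|/N)$, is submodular. The rectified coupling is a continuous form of max-consensus, for which see \cite{Cortes}.

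Section~II formulates the problem and Section~III collects technical lemmas. Section~IV studies intervals without a connectivity requirement. Section~V presents the main results, Section~VI supplies the remaining proofs, and Section~VII concludes.

Notations: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $r_+=\max\{r,0\}$. The indicator vector of a set $U$ is $\one_U$, and $\one$ is the all-ones vector. For $x=(x_1,\ldots,x_N)\in(\R^n)^N$, put $D(x)=\max_{i,j}\|x_i-x_j\|$.

\section{Graph Theory and Problem Formulation}

\subsection{Graph Notions}

The node set is $\V=\{1,\ldots,N\}$ with $N\ge3$. The weight $a_{ij}(t)\ge0$ is positive when there is an edge $j\to i$, in which case $j$ is a neighbor of $i$. There are no loops. The Laplacian is given by $(L(t)y)_i=\sum_ja_{ij}(t)(y_i-y_j)$, and a graph is undirected if its weights are symmetric. Fix $0<\tau\le T$ and $\bar a\ge1$. We use the division of time into windows adopted in \cite{Qin}.

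\begin{assumption}\label{as:conn}
There are times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\le T$. Each window $[t_k,t_{k+1})$ consists of subintervals of length at least $\tau$ on which the graph is constant. Nonzero weights lie in $[1,\bar a]$. The union of the graphs in each window is strongly connected.
\end{assumption}

\begin{assumption}\label{as:bal}
Every graph is balanced: $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$.
\end{assumption}

Under Assumption~\ref{as:bal}, the weights entering and leaving any $U\subseteq\V$ agree:
\begin{equation}\label{eq:cut}
\kappa_t(U):=\sum_{i\in U,\,j\notin U}a_{ij}(t)=\sum_{i\notin U,\,j\in U}a_{ij}(t).
\end{equation}
Strong connectivity of a union is then equivalent to the spanning tree condition used in \cite{Qin}.

\subsection{System Model and Problem of Interest}

The agents obey
\begin{equation}\label{eq:sys}
\dot x_i=f(t,x_i)+u_i,\qquad x_i\in\R^n,\quad i\in\V.
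\end{equation}
For $\alpha\ge0$, let $\mathcal F_n(\alpha)$ be the class of Carath\'eodory vector fields with
\begin{equation}\label{eq:osl}
(y-z)^\tr\big(f(t,y)-f(t,z)\big)\le\alpha\|y-z\|^2\qquad\text{for all }t,y,z.
\end{equation}
This is the one-sided Lipschitz, or QUAD, condition. It holds whenever $f$ has Lipschitz constant $\alpha$. The linear coupling of strength $\phi>0$ is
\begin{equation}\label{eq:lin}
u_i=\phi\sum_ja_{ij}(t)(x_j-x_i).
\end{equation}
We compare it with the following class of laws.

\begin{definition}[Memoryless Law]\label{def:law}
A memoryless law computes $u_i$ from $t$, $x_i$, and the current states and weights of the neighbors of $i$, subject to two requirements. An agent without neighbors applies $u_i=0$. An agent whose only neighbor is $j$, with $a_{ij}=1$, applies $u_i=g(t,x_i,x_j)$, where $g$ does not depend on $i$ or $j$.
\end{definition}

No regularity is imposed on $g$. We assume only that the two-agent system
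\begin{equation}\label{eq:pair}
\dot y=\alpha y+g(t,y,z),\qquad \dot z=\alpha z+g(t,z,y)
\end{equation}
has a solution on every compact time interval from every initial state. Either Carath\'eodory or Filippov solutions may be used.

\begin{definition}[Synchronization]\label{def:sync}
A law synchronizes a class of self-dynamics over a class of topologies if there are $C,\mu>0$ such that $D(x(t))\le Ce^{-\mu t}D(x(0))$ for all members of the two classes and all solutions.
\end{definition}

Our problem is to find the values of $\alpha$ for which some memoryless law synchronizes $\mathcal F_n(\alpha)$.

\section{Technical Lemmas}

Lemma~\ref{lem:lovasz} below is classical. Lemmas~\ref{lem:gauss}--\ref{lem:match} are proved in the Appendix.

All set functions $F:2^\V\to\R$ in this paper satisfy $F(\emptyset)=F(\V)=0$. Such a function is submodular if $F(U\cup U')+F(U\cap U')\le F(U)+F(U')$ for all $U,U'$. Its Lov\'asz extension is
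\[
\hat F(y)=\int_{-\infty}^{\infty}F(\{i:y_i>r\})\,\mathrm dr,\qquad y\in\R^N.
\]
The extension is Lipschitz and positively homogeneous. It satisfies $\hat F(\one_U)=F(U)$ and $\hat F(y+r\one)=\hat F(y)$.

\begin{lemma}[cf.\ \cite{Lovasz}]\label{lem:lovasz}
If $F$ is submodular, then $\hat F$ is convex, and hence subadditive.
\end{lemma}

With $\xi$ a standard Gaussian vector in $\R^n$, define
\[
W_F(x)=\E\,\hat F(\xi^\tr x_1,\ldots,\xi^\tr x_N).
\]
For submodular $F$, the integrand is the support function of a polytope in $\R^n$, and $W_F$ is its Gaussian mean width. The next lemma is a form of the standard Gaussian comparison principle \cite{Kahane,Gordon}.

\begin{lemma}\label{lem:gauss}
If $F$ is submodular and $\|x_i-x_j\|\le\|x_i'-x_j'\|$ for all $i,j$, then $W_F(x)\le W_F(x')$.
\end{lemma}

\begin{lemma}\label{lem:sine}
Let $S(U)=\sin(\pi|U|/N)$. Every $F$ with $cS\le F\le S$ is submodular. Moreover,
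\begin{equation}\label{eq:equiv}
\frac2N\,D(x)\le\sqrt{\frac\pi2}\;W_S(x)\le N\,D(x).
\end{equation}
\end{lemma}

The lower bounds use the two alternating matchings of a path. For $\epsilon\in\{0,1\}$, let
\[
\M_\epsilon=\big\{\{m,m+1\}:1\le m\le N-1,\ m\equiv\epsilon\!\!\pmod 2\big\}.
\]
Define $v^\epsilon\in\R^N$ by $v_i^\epsilon=\cos(\pi m/N)$, where $m$ is the element of $\{i-1,i\}$ with parity $\epsilon$. A \emph{marked matching} is a pair $(\M,v)$ obtained from $(\M_0,v^0)$ or $(\M_1,v^1)$ by relabeling the nodes. We regard $\M$ as an undirected graph with unit weights, and write
\[
Z(v,x)=\sum_iv_ix_i.
\]

\begin{lemma}\label{lem:match}
Marked matchings have the following properties.
\begin{enumerate}
\item Every $(\M,v)$ satisfies $\sum_iv_i=0$, $v_i=v_j$ for $\{i,j\}\in\M$, and $\|Z(v,x)\|\le N D(x)$.
\item For every $x$, some $(\M,v)$ satisfies $\|Z(v,x)\|\ge D(x)/2$.
\item For every $(\M,v)$ there are marked matchings $(\M^+,v^+)$ and $(\M^-,v^-)$ with $v^++v^-=2cv$. Each of $\M^\pm$ is edge-disjoint from $\M$ and forms a spanning path together with it.
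\end{enumerate}
\end{lemma}

\begin{example}[An Illustration of Lemmas~\ref{lem:sine} and~\ref{lem:match}]
Let $N=3$. Then $\hat S(y)=\frac{\sqrt3}{4}\sum_{i<j}|y_i-y_j|$, so $W_S(x)$ is a multiple of the perimeter of the triangle formed by the agents. Also $v^1=(\frac12,\frac12,-1)$, so $\|Z(v^1,x)\|$ is the length of a median. The threshold is $\vartheta_3=\ln2$.
\end{example}

\section{Evolution over Intervals Without Connectivity Requirement}

\subsection{Upper Estimate for Linear Coupling}

Fix a terminal time $b$. For $t\le b$, define
\begin{equation}\label{eq:Ft}
F_t(U)=S(U)\left[c+(1-c)\exp\Big(-2\phi\int_t^b\kappa_r(U)\,\mathrm dr\Big)\right].
\end{equation}
Each set is discounted according to the weight that will cross its boundary before time $b$. We have $F_b=S$ and $cS\le F_t\le S$. By Lemma~\ref{lem:sine}, $F_t$ is submodular for every switching pattern.

\begin{lemma}\label{lem:lyap}
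Let $f\in\mathcal F_n(\alpha)$, and let the graphs be piecewise constant and balanced. Along \eqref{eq:sys} and \eqref{eq:lin}, the function $e^{-\alpha t}W_{F_t}(x(t))$ is nonincreasing on $[0,b]$.
\end{lemma}

\begin{IEEEproof}
We first examine the coupling. Let $h>0$ be so small that the graph is constant on $[t,t+h]$ and $2h\phi\kappa_t(U)\le1$ for all $U$. Put $Q=I-h\phi L(t)$. For a nonempty proper set $U$, with $\kappa=\kappa_t(U)$, comparison of coordinates gives
\[
Q\one_U=(1-2h\phi\kappa)\one_U
+h\phi\sum_{i\in U,\,j\notin U}a_{ij}\one_{U\setminus\{i\}}
+h\phi\sum_{i\notin U,\,j\in U}a_{ij}\one_{U\cup\{i\}}.
\]
By \eqref{eq:cut}, this is a convex combination. Lemma~\ref{lem:lovasz} and $cS\le F_{t+h}\le S$ yield
\begin{align*}
\hat F_{t+h}(Q\one_U)
&\le(1-2h\phi\kappa)F_{t+h}(U)+h\phi\kappa\Big[\sin\frac{\pi(|U|-1)}N+\sin\frac{\pi(|U|+1)}N\Big]\\
&=cS(U)+(1-2h\phi\kappa)\big(F_{t+h}(U)-cS(U)\big)\\
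&\le cS(U)+e^{-2h\phi\kappa}\big(F_{t+h}(U)-cS(U)\big)=F_t(U).
\end{align*}
Write any $y\in\R^N$ as $(\min_iy_i)\one+\sum_lr_l\one_{U_l}$, where $r_l>0$ and the $U_l$ are its nonempty proper upper level sets. Then $\hat F_t(y)=\sum_lr_lF_t(U_l)$. Since $Q\one=\one$, subadditivity gives $\hat F_{t+h}(Qy)\le\hat F_t(y)$. Taking $y_i=\xi^\tr z_i$ and averaging over $\xi$, we obtain
\begin{equation}\label{eq:step1}
W_{F_{t+h}}\big((Q\otimes I_n)z\big)\le W_{F_t}(z)\qquad\text{for all }z\in(\R^n)^N.
\end{equation}

We next examine the self-dynamics. Set $z_i=x_i(t)+hf(t,x_i(t))$. By \eqref{eq:osl},
\[
\|z_i-z_j\|\le\big(1+\alpha h+O(h^2)\big)\|x_i(t)-x_j(t)\|
\]
for each of the finitely many pairs. Both sides vanish when $x_i(t)=x_j(t)$. Lemma~\ref{lem:gauss} and homogeneity imply
\begin{equation}\label{eq:step2}
W_{F_t}(z)\le\big(1+\alpha h+O(h^2)\big)W_{F_t}(x(t)).
\end{equation}

The function $V(t)=W_{F_t}(x(t))$ is absolutely continuous, because $W_F(x)$ is linear in $F$ and Lipschitz in $x$. For almost every $t$ we have $x(t+h)=(Q\otimes I_n)z+o(h)$. Hence \eqref{eq:step1} and \eqref{eq:step2} give $V(t+h)\le(1+\alpha h)V(t)+o(h)$. Thus $\dot V\le\alpha V$ almost everywhere.
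\end{IEEEproof}

\subsection{Lower Estimate for Arbitrary Coupling}

A nonlinear law can move the midpoint of two communicating agents, and might thereby bring them closer to the others. However, a half-turn about that midpoint only exchanges the two agents, so it does not change their joint response. This lets the self-dynamics reverse the effect of the move.

\begin{lemma}\label{lem:contact}
Let $n\ge2$ and $h>0$, and fix a memoryless law. Let $(\M,v)$ be a marked matching and $\{i,j\}\in\M$. Suppose there are no edges on $[s,s+h)$ and only the unit undirected edge $\{i,j\}$ on $[s+h,s+2h)$. For every $x(s)$ there are an $f\in\mathcal F_n(\alpha)$, affine in the state with Lipschitz constant at most $\alpha+\pi/h$, and a solution such that
\[
\|Z(v,x(s+2h))\|\ge e^{2\alpha h}\|Z(v,x(s))\|.
\]
\end{lemma}

\begin{IEEEproof}
Write $x=x(s)$, $Z=Z(v,x)$, and $\bar x=(x_i+x_j)/2$. Choose a two-dimensional subspace containing $x_i-x_j$ and $Z$. Let $\Omega$ be the skew-symmetric matrix that generates rotation at angular speed $\pi/h$ in this subspace and vanishes on its orthogonal complement. On $[s,s+h)$, consider the two alternatives
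\[
f^+(t,y)=\alpha y,\qquad f^-(t,y)=\alpha y+\Omega\big(y-e^{\alpha(t-s)}\bar x\big).
\]
Both satisfy \eqref{eq:osl}. Their flows over this interval are $y\mapsto e^{\alpha h}y$ and $y\mapsto e^{\alpha h}(\bar x+e^{\Omega h}(y-\bar x))$. At time $s+h$, the agents $(i,j)$ are therefore at $e^{\alpha h}(x_i,x_j)$ in the first case and at $e^{\alpha h}(x_j,x_i)$ in the second. Since $\sum_lv_l=0$, the corresponding values of $Z(v,\cdot)$ are $\pm e^{\alpha h}Z$.

On $[s+h,s+2h)$, take $f(t,y)=\alpha y$. Let $(y,z)$ solve \eqref{eq:pair} from $e^{\alpha h}(x_i,x_j)$. Then $(z,y)$ solves it from $e^{\alpha h}(x_j,x_i)$, and we use these solutions in the two cases. All other agents are uncontrolled. As $v_i=v_j$, the final values of $Z(v,\cdot)$ are
\[
\pm e^{2\alpha h}Z+\eta,\qquad
\eta=v_i\big[y(s+2h)+z(s+2h)-e^{2\alpha h}(x_i+x_j)\big].
\]
By the triangle inequality, one of them has norm at least $e^{2\alpha h}\|Z\|$.
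\end{IEEEproof}

\section{Synchronization under Joint Connectivity Condition}

We first establish the threshold for nonlinear systems and the exception in dimension one. We then turn to known linear systems.

\subsection{Inter-Connected Nonlinear Systems}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:conn} and~\ref{as:bal} hold and let $f\in\mathcal F_n(\alpha)$, with $n\ge1$. Every solution of \eqref{eq:sys} and \eqref{eq:lin} satisfies
\begin{equation}\label{eq:upper}
D(x(t))\le N^2\big(\gamma e^{\alpha T}\big)^{t/T}D(x(0)),\qquad \gamma=c+(1-c)e^{-2\phi\tau}.
\end{equation}
In particular, if $\alpha T<\vartheta_N$, synchronization is achieved for every
\[
\phi>\frac1{2\tau}\ln\frac{1-c}{e^{-\alpha T}-c}.
\]
\end{theorem}

\begin{IEEEproof}
On $[t_k,t_{k+1}]$, use \eqref{eq:Ft} with $b=t_{k+1}$. Each nonempty proper set is entered by an edge of weight at least one for a time at least $\tau$. Hence $F_{t_k}\le\gamma S$. By Lemma~\ref{lem:lyap},
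\[
W_{F_t}(x(t))\le\gamma e^{\alpha(t-t_k)}W_S(x(t_k)),\qquad t\in[t_k,t_{k+1}].
\]
At $t=t_{k+1}$ the left side is $W_S(x(t_{k+1}))$, and in general it is at least $cW_S(x(t))$. Induction gives
\[
cW_S(x(t))\le\gamma^{k+1}e^{\alpha t}W_S(x(0)),\qquad t\in[t_k,t_{k+1}].
\]
Now \eqref{eq:upper} follows from \eqref{eq:equiv}, $c\ge1/2$, and $k+1\ge t/T$.
\end{IEEEproof}

As $\phi\to\infty$, the factor $\gamma$ decreases to $c$. The next theorem gives the matching lower bound.

\begin{theorem}\label{thm:lower}
Fix $\alpha\ge0$ and a memoryless law, and suppose that one of the following holds:
\begin{enumerate}
\item $n\ge2$ and $T\ge2(N-1)\tau$;
\item $n\ge1$, $T\ge2\tau$, and $g(t,y,z)=-g(t,z,y)$.
\end{enumerate}
For every initial state there are an $f\in\mathcal F_n(\alpha)$, an undirected topology with unit weights satisfying Assumption~\ref{as:conn}, and a solution such that
\begin{equation}\label{eq:lower}
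D(x(kT))\ge\frac1{2N}\big(ce^{\alpha T}\big)^kD(x(0)),\qquad k=0,1,\ldots.
\end{equation}
In case 1), $f$ is time-varying and affine in the state, with Lipschitz constant at most $\alpha+2\pi(N-1)/T$. In case 2), $f(t,y)=\alpha y$.
\end{theorem}

\begin{IEEEproof}
Take $t_k=kT$. Start with the marked matching given by part 2) of Lemma~\ref{lem:match}, and construct the windows successively.

In case 1), put $h=T/(2N-2)\ge\tau$. Let $(\M,v)$ be the current marked matching. Apply Lemma~\ref{lem:contact} to the edges of $\M$, one after another. At the resulting state $x$, part 3) of Lemma~\ref{lem:match} gives
\[
Z(v^+,x)+Z(v^-,x)=2cZ(v,x).
\]
Thus one of the two marked matchings, denoted $(\M',v')$, satisfies $\|Z(v',x)\|\ge c\|Z(v,x)\|$. Make it the current one and apply Lemma~\ref{lem:contact} to each of its edges. The edges used in this window form a spanning path, and they take time $2h(N-1)=T$. The norm of the current $Z$ at the end is at least $ce^{\alpha T}$ times its value at the start.

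In case 2), take $f(t,y)=\alpha y$ and hold the whole graph $\M$ for time $T/2$. The inputs cancel in each matched pair, so $\frac{\mathrm d}{\mathrm dt}Z(v,x)=\alpha Z(v,x)$. Select $(\M',v')$ as above and hold $\M'$ for time $T/2$. The same factor results.

In both cases, \eqref{eq:lower} follows by induction and part 1) of Lemma~\ref{lem:match}.
\end{IEEEproof}

Combining the two theorems answers the problem of Section~II for $n\ge2$.

\begin{corollary}\label{cor:main}
Let $n\ge2$ and $T\ge2(N-1)\tau$. A memoryless law that synchronizes $\mathcal F_n(\alpha)$ over all topologies satisfying Assumptions~\ref{as:conn} and~\ref{as:bal} exists if and only if
\[
\alpha T<-\ln\cos\frac\pi N.
\]
When the inequality holds, linear coupling suffices. When it fails, no memoryless law guarantees even that $D(x(t))\to0$.
\end{corollary}

\begin{example}[The Model of \cite{Qin}]
Consider $u_i=\phi\sum_ja_{ij}\Gamma(x_j-x_i)$ with $\Gamma$ positive diagonal, and $f(y)=\alpha y$. Here one periodic topology defeats all gains. Hold $\M_1$ for time $T/2$, and then hold $\M_0,\M_1,\M_0,\ldots$ for time $T$ each. Assumption~\ref{as:conn} holds with $t_k=kT$ if $T\ge2\tau$.

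Let $y_i$ be the first coordinate of $e^{-\alpha t}x_i$, with $y(0)=v^1$. Each matched pair moves toward its midpoint, so the order $y_1\ge\cdots\ge y_N$ is preserved. While $\M_\epsilon$ is held, $(v^\epsilon)^\tr y$ is constant. The rearrangement inequality and identity \eqref{eq:swap} in the Appendix give $(v^{1-\epsilon})^\tr y\ge c(v^\epsilon)^\tr y$ at each switch. Hence $D(x(kT))\ge(ce^{\alpha T})^k\|v^1\|^2/N$ for all $\phi$ and $\Gamma$.

All hypotheses of \cite[Theorem~4 and Corollary~1]{Qin} other than Assumption~4 of that paper hold here. If that assumption is omitted, then for $\Gamma=I$, $T\ge2\tau$, and balanced graphs, strong coupling is guaranteed to work precisely for Lipschitz constants below $\vartheta_N/T$.
\end{example}

A half-turn is impossible on the line. Scalar agents can exploit this, although case 2) of Theorem~\ref{thm:lower} shows that they must give up antisymmetry. Consider the rectified coupling
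\begin{equation}\label{eq:rect}
u_i=\phi\sum_ja_{ij}(t)(x_j-x_i)_+.
\end{equation}

\begin{theorem}\label{thm:scalar}
Let $T\ge2\tau$. The law \eqref{eq:rect} synchronizes $\mathcal F_1(\alpha)$ over all topologies satisfying Assumption~\ref{as:conn}, balanced or not, if and only if
\[
\phi\tau>(N-1)\alpha T.
\]
\end{theorem}

\begin{corollary}\label{cor:cascade}
Let $T\ge2\tau$. Suppose $f$ has Lipschitz constant $\rho$ in the state and, for each $l$, its $l$-th component depends only on $t$ and the first $l$ coordinates. If $\phi\tau>(N-1)\rho T$, then \eqref{eq:rect}, applied to each coordinate, achieves synchronization under Assumption~\ref{as:conn}.
\end{corollary}

After a change of basis, Corollary~\ref{cor:cascade} covers $\dot x_i=Ax_i+u_i$ for every $A$ with real spectrum, however unstable.

\begin{remark}
In Theorem~\ref{thm:scalar}, strong connectivity cannot be weakened to the existence of a spanning tree. Take $f(t,y)=\alpha y$ and any well-posed memoryless law, and use the coordinates $e^{-\alpha t}x_i$. At the start of a window, let agents $1$ and $2$ realize the diameter $D$. During its first half, use the edges $1\to j$ for $j\ge3$. Agent $3$ then lies at distance at least $D/2$ from agent $1$ or from agent $2$. During the second half, use only $1\to2$ in the former case and only $2\to1$ in the latter. The union is a spanning tree and the diameter is still at least $D/2$. Hence synchronization fails when $\alpha T\ge\ln2$. Related contraction bounds for discrete-time algorithms appear in \cite{FNS}.
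\end{remark}

\subsection{Inter-Connected Linear Systems}

Theorem~\ref{thm:upper} also gives the worst case of the projection products studied in \cite{WZF}.

\begin{corollary}\label{cor:proj}
Let $P_1,\ldots,P_m$ be the orthogonal projections onto the Laplacian kernels of undirected graphs on $\V$ with connected union. Then $\|P_m\cdots P_1-\frac1N\one\one^\tr\|\le c$. Equality holds for the two graphs $\M_1,\M_0$.
\end{corollary}

Together with the gain design of \cite{WZF}, this determines how far marginal stability can be relaxed for the partial-state coupled systems
\begin{equation}\label{eq:partial}
\dot x_i=Ax_i+BK\sum_ja_{ij}(t)(x_j-x_i).
\end{equation}

\begin{theorem}\label{thm:linear}
Let $(A,B)$ be controllable and $T\ge2\tau$. Some $K$ synchronizes \eqref{eq:partial} over all undirected topologies satisfying Assumption~\ref{as:conn} if and only if $T\operatorname{Re}\lambda<\vartheta_N$ for every eigenvalue $\lambda$ of $A$.
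\end{theorem}

In case 1) of Theorem~\ref{thm:lower}, the self-dynamics is chosen after the law. Against laws with mild regularity, a single autonomous system known to the designer is enough. Call $g:\R^2\to\R^2$ \emph{regular} if it is globally Lipschitz, $g(0)=0$, and $\lim_{\varepsilon\downarrow0}g(\varepsilon d)/\varepsilon$ exists for every $d$. Rectified couplings are regular.

\begin{theorem}\label{thm:planar}
Let $A\in\R^{2\times2}$ have eigenvalues $\alpha\pm\mathrm i\omega$ with $\alpha\ge0$ and $\omega>0$, and let $T\ge6\tau+2\pi/\omega$. Some regular $g$ synchronizes
\[
\dot x_i=Ax_i+\sum_ja_{ij}(t)\,g(x_j-x_i)
\]
over all undirected topologies satisfying Assumption~\ref{as:conn}, in the sense of Definition~\ref{def:sync}, if and only if $\alpha T<\vartheta_N$.
\end{theorem}

\section{Proof of the Remaining Results}

\subsection{Technical Analysis for the Rectified Coupling}

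\begin{IEEEproof}[Proof of Theorem~\ref{thm:scalar}]
Number the agents so that $x_1(0)$ is the largest initial state. An agent with the largest current state has zero input, whereas $u_1\ge0$. Thus $\zeta=\max_i(x_i-x_1)\ge0$ satisfies $\dot\zeta\le\alpha\zeta$ almost everywhere, with $\zeta(0)=0$. It follows that $\zeta\equiv0$ and $u_1\equiv0$. The variables $w_i=e^{-\alpha t}(x_1-x_i)\ge0$ therefore satisfy
\begin{equation}\label{eq:w}
\dot w_i\le-\phi\sum_ja_{ij}(t)(w_i-w_j)_+,\qquad w_1\equiv0.
\end{equation}
In particular, each $w_i$ is nonincreasing. Put $q=e^{-\phi\tau}$.

\emph{Sufficiency.} Let $w_i$ and $w_i'$ denote the values at the start and end of a window. Let $b_i$ be the least starting value among $i$ and its neighbors in the union graph. If $b_i<w_i$, then \eqref{eq:w} gives $\dot w_i(t)\le-\phi(w_i(t)-b_i)$ on a subinterval of length at least $\tau$. In all cases, therefore,
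\[
w_i'\le qw_i+(1-q)b_i.
\]
For $0<p\le1$ and $a\ge b\ge0$, we have
\[
\big(qa+(1-q)b\big)^p\le q^pa^p+(1-q^p)b^p.
\]
Indeed, equality holds at $a=b$, and the derivative of the left side in $a$ is at most $pq(qa)^{p-1}=pq^pa^{p-1}$. Consequently
\begin{equation}\label{eq:power}
(w_i')^p\le w_i^p-(1-q^p)(w_i^p-b_i^p).
\end{equation}

For $0\le r<\max_iw_i$, the set $\{j:w_j\le r\}$ is nonempty and proper, so an edge of the union graph leaves it. Hence the intervals $[b_i,w_i)$ cover $[0,\max_iw_i)$. Since $w_1=0$,
\[
\sum_i(w_i^p-b_i^p)\ge\max_iw_i^p\ge\frac1{N-1}\sum_iw_i^p.
\]
Summing \eqref{eq:power} shows that $(\sum_iw_i^p)^{1/p}$ is multiplied in each window by at most
\[
\beta_p=\Big(1-\frac{1-q^p}{N-1}\Big)^{1/p}.
\]
Therefore $D(x(t))\le(N-1)^{1/p}\beta_p^{\,t/T-1}e^{\alpha t}D(x(0))$. As $p\downarrow0$, we have $\beta_p\to q^{1/(N-1)}$. If $\phi\tau>(N-1)\alpha T$, some $p$ thus gives $\beta_pe^{\alpha T}<1$.

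\emph{Necessity.} Take $f(t,y)=\alpha y$, $t_k=kT$, and $w_j(0)=1$ for $j\ne1$. At the start of each window, let $i$ be an agent with the smallest state. For time $T-\tau$, use the edges $i\to j$ for all $j\ne i$ and $j\to1$ for all $j\ne1$. Each edge points to an agent whose state is at least that of its source, so all inputs vanish. For the remaining time $\tau$, use only the edge $1\to i$. All weights are one.

The union is strongly connected, and $\prod_{j\ne1}w_j$ is multiplied by exactly $q$. Hence $D(x(kT))\ge e^{\alpha kT}q^{k/(N-1)}$, which does not tend to zero when $\phi\tau\le(N-1)\alpha T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cascade}]
Let $x_i^l$ be the $l$-th coordinate of $x_i$, and put $D_l=\max_{i,j}|x_i^l-x_j^l|$. By Theorem~\ref{thm:scalar}, there is an integer $m$ such that any scalar network with self-dynamics in $\mathcal F_1(\rho)$ at least halves its diameter over a block of $m$ consecutive windows.

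On such a block, compare coordinate $l$ with the scalar network that has the same initial values and the common self-dynamics
\[
\tilde f(t,y)=f_l\big(t,x_1^1(t),\ldots,x_1^{l-1}(t),y\big).
\]
The two equations differ at each agent by a disturbance of size at most $\rho\sum_{r<l}D_r(t)$. The scalar network has a uniformly Lipschitz right-hand side, and the block has length at most $mT$. Gr\"onwall's inequality gives
\[
D_l(\text{end})\le\tfrac12D_l(\text{start})+C\sup_{\text{block}}\sum_{r<l}D_r,
\]
with $C$ independent of the block. At intermediate times the same bound holds with a constant in place of $\frac12$. Exponential decay follows by induction on $l$.
\end{IEEEproof}

\subsection{Technical Analysis for the Linear Case}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:proj}]
The kernels do not depend on the positive weights, so take these to be one. Put $R=P_m\cdots P_1$. Hold each graph for one time unit, running through the list forward and backward in alternate windows. Apply Theorem~\ref{thm:upper} with $n=1$, $f=0$, $\alpha=0$, $\tau=1$, and $T=m$. Letting $\phi\to\infty$ gives
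\[
D\big((R^\tr R)^ky\big)\le N^2c^{2k}D(y)\qquad\text{for all }k\text{ and }y.
\]
The eigenvalues of the symmetric matrix $R^\tr R$ on $\one^\perp$ are therefore at most $c^2$, which proves the bound.

By \eqref{eq:swap}, the projection associated with $\M_\epsilon$ fixes $v^\epsilon$ and sends $v^{1-\epsilon}$ to $cv^\epsilon$. For the list $\M_1,\M_0$, this gives $R^\tr Rv^1=c^2v^1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
For necessity, let $\ell^*A=\lambda\ell^*$ with $\ell\ne0$ and $T\operatorname{Re}\lambda\ge\vartheta_N$. While a marked matching is held, $\dot Z=AZ$ for every $K$. Start from a state with $\ell^*Z\ne0$, and repeat case 2) of the proof of Theorem~\ref{thm:lower} with $|\ell^*Z|$ in place of $\|Z\|$. This quantity is multiplied by at least $ce^{T\operatorname{Re}\lambda}\ge1$ in each window.

For sufficiency, we follow the high-gain argument of \cite{WZF,CLH}. It rests on \cite[Lemma~3]{WZF}, restated in \cite[Eq.~(39)]{CLH}: for controllable $(A,B)$ and $\tau,\nu_0>0$, there is $C_0$ such that for every $\beta>0$ some $K$ satisfies
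\[
\|e^{(A-\nu BK)t}\|\le C_0e^{\beta\tau/2}e^{-\beta t}\qquad(\nu\ge\nu_0,\ t\ge0).
\]
Let $\nu_0$ be a positive lower bound for the nonzero eigenvalues of the admissible Laplacians. It exists because there are finitely many edge sets and the nonzero weights lie in $[1,\bar a]$.

Diagonalize each Laplacian orthogonally. On a constant subinterval of length $h\in[\tau,T]$, the transition matrix of \eqref{eq:partial} differs from $P\otimes e^{Ah}$ by at most $C_0e^{-\beta\tau/2}$, where $P$ is the projection onto the kernel. By Corollary~\ref{cor:proj}, the product of the matrices $P\otimes e^{Ah}$ over $m$ windows has norm at most $c^m\max_{0\le t\le mT}\|e^{At}\|$ on the invariant subspace $\one^\perp\otimes\R^n$. The spectral condition lets us fix $m$ so that this is at most $1/4$.

There are at most $mT/\tau$ factors. For large $\beta$, the true product therefore has norm at most $1/2$ on that subspace, uniformly over the topologies. Growth within a block of $m$ windows is uniformly bounded, so synchronization follows.
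\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:planar}]
Choose a basis in which $A-\alpha I$ is skew-symmetric. Sufficiency then follows from Theorem~\ref{thm:upper}.

Conversely, suppose a regular $g$ achieves the estimate of Definition~\ref{def:sync}. By scaling the states, $g_\varepsilon(d)=g(\varepsilon d)/\varepsilon$ achieves it with the same constants. These maps share a Lipschitz constant and converge pointwise as $\varepsilon\downarrow0$, hence locally uniformly. By continuous dependence, their limit achieves the estimate as well. We may therefore assume that $g$ is positively homogeneous of degree one.

Holding a marked matching $(\M,v)$ for time $\tau$ from a state $x$ changes $Z=Z(v,x)$ into $e^{A\tau}Z+\eta(x)$, where
\[
\eta(x)=\sum_{\{i,j\}\in\M}v_i\int_0^\tau e^{A(\tau-r)}\big[g(d_{ij}(r))+g(-d_{ij}(r))\big]\,\mathrm dr.
\]
Here $d_{ij}$ solves $\dot d=Ad+g(-d)-g(d)$ from $x_j-x_i$. This equation is odd and homogeneous, so $\eta(-\sigma x)=\sigma\eta(x)$ for $\sigma>0$.

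Put $\theta=\pi/\omega$ and $\sigma=e^{\alpha\theta}$, so that $e^{A\theta}=-\sigma I$. Measure time from the start of a half-window. Activate $\M$ either on $[\tau,2\tau)$ or on $[\tau+\theta,2\tau+\theta)$, and use no edges otherwise. Both schedules respect the dwell time because $T/2\ge3\tau+\theta$. Let $x$ be the state at time $\tau$ and $Z=Z(v,x)$. At time $2\tau+\theta$, the two values of $Z(v,\cdot)$ are
\[
-\sigma e^{A\tau}Z-\sigma\eta(x)\qquad\text{and}\qquad-\sigma e^{A\tau}Z+\sigma\eta(x).
\]
One of them has norm at least $e^{\alpha(\tau+\theta)}\|Z\|$. Thus one schedule multiplies $\|Z(v,\cdot)\|$ by at least $e^{\alpha T/2}$ over the half-window.

Change the marked matching at the middle of each window, as in the proof of Theorem~\ref{thm:lower}. This yields \eqref{eq:lower}, so synchronization requires $ce^{\alpha T}<1$.
\end{IEEEproof}

\section{Conclusion}

Over balanced jointly connected topologies, strong linear coupling synchronizes all one-sided Lipschitz systems with $\alpha T<-\ln\cos(\pi/N)$. For $n\ge2$ and $T\ge2(N-1)\tau$, no memoryless law does better. Scalar and triangular Lipschitz systems escape this limit through rectified coupling.

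The lower bounds hold for any larger class of topologies, including the directed class of \cite{Qin}. We have not determined the exact margin for unbalanced graphs when $n\ge2$, or for arbitrary memoryless laws when $T<2(N-1)\tau$. Controllers with internal states or agent identifiers are not covered by Corollary~\ref{cor:main}.

\appendices

\section{Proof of Lemma~\ref{lem:gauss}}

\begin{IEEEproof}
The upper level sets of the coordinatewise maximum $y\vee z$ and minimum $y\wedge z$ are the unions and intersections of those of $y$ and $z$. Hence
\[
\hat F(y\vee z)+\hat F(y\wedge z)\le\hat F(y)+\hat F(z).
\]
Let $G$ be the convolution of $\hat F$ with a smooth, compactly supported probability density. It has bounded first and second derivatives. It inherits the displayed inequality, so $\partial_{ij}G\le0$ for $i\ne j$. It also inherits invariance under adding multiples of $\one$, so $\sum_j\partial_{ij}G=0$.

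Let $Y$ and $Y'$ be independent centered Gaussian vectors with covariances $C_{ij}=x_i^\tr x_j$ and $C'_{ij}=(x_i')^\tr x_j'$. Put $Y_s=\sqrt{1-s}\,Y+\sqrt s\,Y'$. For $0<s<1$, Gaussian integration by parts gives
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\E\,G(Y_s)
&=\frac12\sum_{i,j}(C'_{ij}-C_{ij})\,\E\,\partial_{ij}G(Y_s)\\
&=-\frac14\sum_{i\ne j}\big(\|x_i'-x_j'\|^2-\|x_i-x_j\|^2\big)\,\E\,\partial_{ij}G(Y_s)\ \ge0.
\end{align*}
The second equality uses $2C_{ij}=C_{ii}+C_{jj}-\|x_i-x_j\|^2$, its analogue for $C'$, and the zero row sums of the Hessian. Thus $\E\,G(Y)\le\E\,G(Y')$. As the support of the density shrinks to the origin, $G\to\hat F$ uniformly, which proves the claim.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:sine}}

\begin{IEEEproof}
Let $i,j\notin U$ be distinct, and put $m=|U|$. Then
\begin{align*}
F(U\cup\{i\})+F(U\cup\{j\})
&\ge2c\sin\frac{\pi(m+1)}N=\sin\frac{\pi m}N+\sin\frac{\pi(m+2)}N\\
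&\ge F(U)+F(U\cup\{i,j\}).
\end{align*}
Thus the increment caused by adding a node does not increase as the set grows, which is equivalent to submodularity.

On nonempty proper sets, $2/N\le S\le1$. Therefore, for any $k,l$,
\[
\frac2N|y_k-y_l|\le\hat S(y)\le\max_iy_i-\min_iy_i\le\sum_i|y_i-y_1|.
\]
Substitute $y_i=\xi^\tr x_i$ and use $\E|\xi^\tr d|=\sqrt{2/\pi}\,\|d\|$ to obtain \eqref{eq:equiv}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:match}}

\begin{IEEEproof}
Let $\Pi_\epsilon$ be the permutation that exchanges the ends of every edge of $\M_\epsilon$. We claim that
\begin{equation}\label{eq:swap}
v^{1-\epsilon}+\Pi_\epsilon v^{1-\epsilon}=2cv^\epsilon.
\end{equation}
At either end of an edge $\{m,m+1\}\in\M_\epsilon$, the left side is
\[
\cos\frac{\pi(m-1)}N+\cos\frac{\pi(m+1)}N=2c\cos\frac{\pi m}N.
\]
Only nodes $1$ and $N$ can be unmatched. If node $1$ is unmatched, both sides of \eqref{eq:swap} equal $2c$ there. If node $N$ is unmatched, both equal $-2c$ there. This proves the claim.

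The matchings $\M_0$ and $\M_1$ partition the edges of a spanning path, and $\Pi_\epsilon$ preserves $\M_\epsilon$. Hence $(\M_{1-\epsilon},v^{1-\epsilon})$ and its image under $\Pi_\epsilon$ establish part 3) for $(\M_\epsilon,v^\epsilon)$. Relabeling gives the general case.

Summing the entries of \eqref{eq:swap} for both values of $\epsilon$ gives $\one^\tr v^\epsilon=c^2\,\one^\tr v^\epsilon$, so $\one^\tr v^\epsilon=0$. The entries of $v$ agree on edges by construction. Since $|v_i|\le1$, we also have $\|Z(v,x)\|=\|\sum_iv_i(x_i-x_1)\|\le ND(x)$. This proves part 1).

Finally, $v^0$ has an entry equal to $1$ and, having sum zero, a negative entry. Assign these two entries to a pair of agents realizing $D(x)$, in each of the two orders, keeping the other assignments fixed. The two resulting vectors $Z$ differ by a vector of norm at least $D(x)$. One of them has norm at least $D(x)/2$, which proves part 2).
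\end{IEEEproof}

\end{document}
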